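# Beyond mean curves: Minimax inference for the extremes and the full distribution of dense-sparse functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Climate indices such as the number of tropical nights depend on the extremes of the daily temperature curve, which an hourly historical record does not contain. We ask how sparsely curves may be observed if their whole distribution is to be recovered at the parametric rate, and how much a second, densely observed sample helps. For rough Gaussian curves observed with errors, we determine the minimax rate, including logarithmic factors, for estimating simultaneously the probabilities of staying between any two boundaries. There is a polynomially wide regime in which mean and covariance are estimable at the parametric rate, but the distribution is not. Given a sufficiently dense second sample, only the smoothness of the differences of the means and of the covariance kernels matters. Above the resulting threshold we prove a central limit theorem and obtain simultaneous confidence intervals. The main tool is a new Gaussian comparison inequality, which for paths of Brownian roughness loses exactly half a derivative of the covariance kernel.

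**Keywords:** extremes, functional data, Gaussian comparison, minimax rates, transfer learning, two-sample problem

## 1 Introduction

Recent temperature records are taken every ten minutes, historical ones often once per hour. Wilk and Holzmann (2026) show how to compare the mean daily curves of two such samples. They point out that the frequency of tropical nights is determined by daily minima, and thus depends on variability as well as on the mean. Such questions concern the distribution of the entire path, including its behavior between the historical observation times. For rough paths this behavior matters: the maximum of a Brownian motion over $p$ grid points falls short by the order $p^{-1/2}$ (Asmussen et al., 1995).

Minimax theory for synchronously sampled curves has concentrated on moments. Cai and Yuan (2011) and Berger et al. (2024) treat the mean. Berger and Holzmann (2024), following Mohammadi and Panaretos (2024), treat covariance kernels that are smooth only off the diagonal. Cai et al. (2024) and Wilk and Holzmann (2026) transfer information on the mean from a dense to a sparse sample. Hall and Van Keilegom (2007), Pomann et al. (2016) and Wynne and Duncan (2022) test equality of distributions, but do not quantify changes in extremes. We are not aware of minimax rates for the path distribution in a metric that controls extremes, even for one sample.

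For Gaussian curves one may try to pass from moments to distributions by a comparison inequality. Bounds in terms of the largest covariance difference involve its cube root or square root (Chernozhukov et al., 2015, 2022; Giessing, 2023), and so lose the parametric rate. The nearly linear bound of Fang et al. (2023) requires correlations bounded away from one. Lopes and Masini (2026) and Chernozhukov and Koike (2026) remove this restriction by using the relative discrepancy of variances of increments. For paths of roughness $H$ this costs $2H$ derivatives of the kernel, twice the true loss.

This paper makes three contributions.

1. We prove a linear, dimension-free comparison inequality without logarithmic factors, which loses exactly $H$ derivatives (Theorem 1).
2. We determine the minimax rate for the path distribution of the sparse sample, with and without the dense sample, and for the difference of the two distributions (Theorem 2).
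3. Above the resulting threshold we prove a central limit theorem in which neither the grids nor the errors appear, and justify a resampling method (Theorem 3 and Corollary 4).

The curves are assumed independent and Gaussian. Remark A.2 shows that some distributional assumption is indispensable.

Section 2 describes the target and illustrates the results, Section 3 contains the methodology and the theorems, and Section 4 concludes. Appendix A gives the smoothness classes and two further lower bounds. The main proofs are in the supplement.

## 2 Comparing daily extremes observed at different frequencies

Let $\mathcal B$ be the class of all *bands*
$$B=\{x:\ \ell(t)\le x(t)\le u(t)\text{ for all }t\in[0,1]\},$$
with arbitrary $\ell,u:[0,1]\to[-\infty,\infty]$. For a set function $Q$ put
$$\|Q\|_{\mathcal B}=\sup_{B\in\mathcal B}|Q(B)|.$$
This is the Kolmogorov distance on path space. Since $\mathcal B$ contains all finite-dimensional rectangles, it separates distributions.

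A tropical night is the band with $\ell=20\,^\circ$C during the night and no other constraint. The distance also controls the joint distribution of minima and maxima over arbitrary time windows, and the distributions of first passage times.

Table 1 shows how many design points are needed for the rate $n^{-1/2}$ from $n$ curves of Brownian roughness. The kernel has smoothness $\gamma$ off the diagonal, and the mean is at least as smooth.

| Target | Exponent | $\gamma=1$ | $\gamma=2$ | $\gamma=3$ |
|---|---|---|---|---|
| Covariance kernel (Berger and Holzmann, 2024) | $1/(2\gamma)$ | $1/2$ | $1/4$ | $1/6$ |
| Distribution, no observational errors | $1/(2\gamma-1)$ | $1$ | $1/3$ | $1/5$ |
| Distribution, with observational errors | $3/(4\gamma-2)$ | $3/2$ | $1/2$ | $3/10$ |

*Table 1: Exponent $x$ in the necessary and sufficient condition $p\gtrsim n^x$, up to logarithms.*

With a sufficiently dense second sample, $\gamma$ is replaced by the smoothness of the difference of the two kernels. If the kernels are only Lipschitz but their difference has smoothness 3, the requirement drops from $n^{3/2}$ to $n^{3/10}$ design points.

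## 3 Methodology for path distributions in dense-sparse two-sample problems

We observe
$$
\begin{aligned}
Y^{[s]}_{i,j}&=\mu^{[s]}(t^{[s]}_j)+Z^{[s]}_i(t^{[s]}_j)+\epsilon^{[s]}_{i,j},&& i\le n,\ j\le p,\\
Y^{[d]}_{k,l}&=\mu^{[d]}(t^{[d]}_l)+Z^{[d]}_k(t^{[d]}_l)+\epsilon^{[d]}_{k,l},&& k\le m,\ l\le p_d,
\end{aligned}\tag{1}
$$
with $n\le m$ and $p\le p_d$. Write $\mathcal N(\mu,\Gamma)$ for the law of $\mu+Z$, where $Z$ is a continuous centered Gaussian process with covariance kernel $\Gamma$.

**Assumption 1** (Processes, errors and design). *All processes and errors are independent, with $Z_i^{[s]}\sim\mathcal N(0,\Gamma^{[s]})$ and $Z_k^{[d]}\sim\mathcal N(0,\Gamma^{[d]})$. The errors are centered with sub-Gaussian norms at most $\sigma$; their distributions are unknown and may differ. Consecutive sparse design points are between $c_0/p$ and $C_0/p$ apart, and the two end gaps are at most $C_0/p$. The same holds for the dense design with $p_d$. Finally, $\log p\le n$ and $\log p_d\le m$.*

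Our targets are
$$P^{[s]}=\mathcal N(\mu^{[s]},\Gamma^{[s]}),\qquad P^{[d]}=\mathcal N(\mu^{[d]},\Gamma^{[d]}),\qquad \Delta=P^{[s]}-P^{[d]}.$$
Constants in $\lesssim$ and $\asymp$ do not depend on $n,m,p,p_d$ or the bandwidths.

### 3.1 A comparison inequality for rough Gaussian processes

Fix $H\in(0,1)$. Let $K_H$ be the Matérn kernel with unit variance and spectral density proportional to $(1+\omega^2)^{-H-1/2}$, so that $K_{1/2}(s,t)=e^{-|s-t|}$. Write $\Gamma\succeq\Gamma'$ if $\Gamma-\Gamma'$ is positive semidefinite.

We express roughness by $\Gamma\succeq\kappa K_H$ for some $\kappa>0$. For $H=1/2$ this covers stationary Ornstein–Uhlenbeck processes and Brownian motions with an independent Gaussian initial value. It is preserved when an independent Gaussian process is added.

For a bounded symmetric kernel $K$ on $[0,1]^2$ define
$$V_K(s,t)=K(s,s)+K(t,t)-2K(s,t),\qquad \omega_K(r)=\sup_{|s-t|\le r}|V_K(s,t)|,$$
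$$\|K\|_H=\|K\|_\infty+\int_0^\infty\frac{\omega_K(r)}{r^{1+H}}\,\mathrm dr .$$
Let $\mathbb K$ be the Banach space of continuous symmetric kernels for which this norm is finite. Covariance kernels in $\mathbb K$ satisfy $\omega_\Gamma(r)=O(r^H)$, so their Gaussian processes have continuous versions.

**Theorem 1** (Gaussian comparison). *Let $\mu,\mu'$ be bounded, and let $\Gamma,\Gamma'\in\mathbb K$ satisfy $\Gamma,\Gamma'\succeq\kappa K_H$. Then, with $C_H$ depending only on $H$,*
$$\|\mathcal N(\mu,\Gamma)-\mathcal N(\mu',\Gamma')\|_{\mathcal B}\le C_H\big(\kappa^{-1/2}\|\mu-\mu'\|_\infty+\kappa^{-1}\|\Gamma-\Gamma'\|_H\big).$$

**Remark** (Sharpness). Add to $\kappa K_H$ a smooth rank-one bump of width $h$ and height $h^\gamma$, where $\gamma\ge2H$. The square root of the covariance difference is $h^{\gamma/2}$, and the relative discrepancy of increment variances is $h^{\gamma-2H}$. Theorem 1 gives $h^{\gamma-H}$, and Section S2.3 shows that this order is attained.

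### 3.2 Estimating the two distributions

We need a covariance smoother that is stable in $\|\cdot\|_H$. It must also avoid the diagonal, where the error variances enter. We therefore smooth variances and variances of increments separately, using disjoint blocks of design points.

Call $h$ *admissible* if $1/h\in\mathbb N$ and $C_1/p\le h\le1/4$, with $C_1$ from Section S1. Divide $[0,1]$ into consecutive blocks $I_1,\dots,I_J$ of length $h=1/J$, and let $a(t)$ be the index of the block containing $t$. Fix a degree $\zeta$ at least as large as all smoothness indices below.

Let $\pi_{a,t}y$ be the value at $t$ of the least squares polynomial of degree $\zeta$ fitted to data $y$ on $I_a$. We regard the weights $\pi_{a,t}$ as a signed measure, and write $K(\nu,\nu')=\iint K\,\mathrm d\nu\,\mathrm d\nu'$. The mean smoother is $(\mathcal S_hy)(t)=\pi_{a(t),t}\,y$.

For $s\le t$ choose four blocks $a_1<a_2<a_3<a_4$:

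- if $a(t)-a(s)\ge3$ (the *far case*), take $a(s),\,a(s)+1,\,a(t)-1,\,a(t)$;
- otherwise (the *near case*), take four consecutive blocks starting at $\min(a(s),J-3)$.

Put
$$U_K(s,t)=K\big(\pi_{a_4,t}-\pi_{a_1,s},\ \pi_{a_3,t}-\pi_{a_2,s}\big).\tag{2}$$
Let $\widetilde V_K(s,t)$ equal $U_K(s,t)$ in the far case and $U_K(s,t)-U_K(s,s)$ in the near case. With $c=\min(a(t),J-1)$ let $v_K(t)=K(\pi_{c,t},\pi_{c+1,t})$. The covariance smoother is the symmetric kernel
$$(\mathcal T_hK)(s,t)=\tfrac12\big(v_K(s)+v_K(t)-\widetilde V_K(s,t)\big),\qquad s\le t .$$
Thus $V_{\mathcal T_hK}=\widetilde V_K$, and only pairs of design points from different blocks are used.

Let $\bar Y$ and $\widehat C$ be the empirical mean vector and covariance matrix of a sample, both normalized by its size. Following the residual principle of Cai et al. (2024), set
$$
\begin{aligned}
\hat\mu^{[d]}&=\mathcal S^{[d]}_{b_d}\bar Y^{[d]},&\hat\mu^{[s]}&=\hat\mu^{[d]}+\mathcal S^{[s]}_b\big(\bar Y^{[s]}-\hat\mu^{[d]}\big),\\
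\widetilde\Gamma^{[d]}&=\mathcal T^{[d]}_{h_d}\widehat C^{[d]},&\widetilde\Gamma^{[s]}&=\widetilde\Gamma^{[d]}+\mathcal T^{[s]}_h\big(\widehat C^{[s]}-\widetilde\Gamma^{[d]}\big).
\end{aligned}\tag{3}
$$
These kernels need not be positive semidefinite, so we project onto $\mathcal C=\{\Gamma\in\mathbb K:\Gamma\succeq\kappa K_H/2\}$. For each sample let $\widehat\Gamma$ be the first element of a fixed countable dense subset of $\mathcal C$ with
$$\|\widehat\Gamma-\widetilde\Gamma\|_H\le\inf_{\Gamma\in\mathcal C}\|\Gamma-\widetilde\Gamma\|_H+1/n .\tag{4}$$
The estimators are $\widehat P=\mathcal N(\hat\mu,\widehat\Gamma)$ for each sample, and $\widehat\Delta=\widehat P^{[s]}-\widehat P^{[d]}$.

### 3.3 Rates of convergence and asymptotic normality

Put $\delta=\mu^{[s]}-\mu^{[d]}$ and $D=\Gamma^{[s]}-\Gamma^{[d]}$. The Hölder classes $\mathcal H$ and $\mathcal H_\triangle$ are defined in Appendix A.1.

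**Assumption 2** (Parameter space). *For fixed $\alpha_\delta\ge\alpha>0$ and $\gamma_\delta\ge\gamma\ge2H$,*
$$\mu^{[s]},\mu^{[d]}\in\mathcal H(\alpha;M),\qquad \delta\in\mathcal H(\alpha_\delta;M),$$
$$\Gamma^{[s]},\Gamma^{[d]}\in\mathcal H_\triangle(\gamma;M),\qquad D\in\mathcal H_\triangle(\gamma_\delta;M),\qquad \Gamma^{[s]},\Gamma^{[d]}\succeq\kappa K_H .$$
*The constants are such that $\kappa K_H\in\mathcal H_\triangle(\gamma;M/2)$.*

The last condition holds for large $M$ if $H=1/2$ and $\gamma\ge1$, or if $H$ is arbitrary and $\gamma=2H$. The kernel $D$ may have a kink on the diagonal, so small-scale variability may also change between the samples. Define
$$r(\alpha,\gamma;n,p)=p^{-\alpha}+\Big(\frac{\log(np)}{np}\Big)^{\frac{\alpha}{2\alpha+1}}+p^{-(\gamma-H)}+\Big(\frac{\log(np)}{np^2}\Big)^{\frac{\gamma-H}{2\gamma+2}} .$$
The first two terms are those for the mean in Berger et al. (2024). The last two are new.

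**Theorem 2** (Minimax rates). *Impose Assumption 1, let $n$ and $p$ be sufficiently large, and take suprema over the parameter space of Assumption 2. Put*
$$a_{n,m}=n^{-1/2}+r(\alpha_\delta,\gamma_\delta;n,p)+r(\alpha,\gamma;m,p_d).$$

*(i) For suitable deterministic bandwidths,*
$$\sup\mathbb E\big[\|\widehat P^{[s]}-P^{[s]}\|_{\mathcal B}+\|\widehat P^{[d]}-P^{[d]}\|_{\mathcal B}\big]\lesssim a_{n,m}.$$

*(ii) If the errors are $\mathcal N(0,\sigma_0^2)$ with $\sigma_0>0$, then, with infima over all estimators,*
$$\inf_{\widehat Q}\sup\mathbb E\|\widehat Q-P^{[s]}\|_{\mathcal B}\ \asymp\ \inf_{\widehat Q}\sup\mathbb E\|\widehat Q-\Delta\|_{\mathcal B}\ \asymp\ a_{n,m}.$$

*(iii) For these errors, the minimax risk for $P^{[s]}$ from the sparse sample alone is of order $n^{-1/2}+r(\alpha,\gamma;n,p)$.*

*Without observational errors, the same holds with the two logarithmic terms deleted from $r$.*

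**Remark** (Dense and sparse regimes). With errors, the parametric rate is attainable if and only if $r(\alpha,\gamma;m,p_d)\lesssim n^{-1/2}$ and
$$p\gtrsim n^{1/(2\alpha_\delta)}\log n+n^{(1+H)/(2\gamma_\delta-2H)}\sqrt{\log n}.\tag{5}$$
For mean and covariance estimation, observational errors move the threshold only by a logarithm. For the distribution they move it by a power of $n$.

For general bandwidths put
$$e=b^{\alpha_\delta}+\Big(\frac{\log(1/b)}{npb}\Big)^{1/2}+h^{\gamma_\delta-H}+\frac{(\log(1/h))^{1/2}}{n^{1/2}\,p\,h^{1+H}},\tag{6}$$
and define $e_d$ in the same way from $(\alpha,\gamma,m,p_d,b_d,h_d)$. For $X=\mu+Z$, let $\varphi_B(Z)$ be the orthogonal projection of $\mathbf 1_B(X)$ onto the first and second Wiener chaoses of $Z$.

**Theorem 3** (CLT). *Fix parameters satisfying Assumption 2 and impose Assumption 1. Suppose that $n/m\to\lambda\in[0,1]$ and that the bandwidths are admissible with $e+e_d=o(n^{-1/2})$. Then, uniformly in $B\in\mathcal B$,*
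$$
\begin{aligned}
(\widehat P^{[s]}-P^{[s]})(B)&=\frac1n\sum_{i=1}^n\varphi_B^{[s]}(Z^{[s]}_i)+o_{\mathbb P}(n^{-1/2}),\\
(\widehat P^{[d]}-P^{[d]})(B)&=\frac1m\sum_{k=1}^m\varphi_B^{[d]}(Z^{[d]}_k)+o_{\mathbb P}(n^{-1/2}).
\end{aligned}\tag{7}
$$
*Moreover, in $\ell^\infty(\mathcal B)$,*
$$\sqrt n(\widehat P^{[s]}-P^{[s]})\overset{D}{\longrightarrow}\mathcal G^{[s]},\qquad \sqrt n(\widehat\Delta-\Delta)\overset{D}{\longrightarrow}\mathcal G^{[s]}-\sqrt\lambda\,\mathcal G^{[d]},$$
*where $\mathcal G^{[s]},\mathcal G^{[d]}$ are independent, tight, centered Gaussian processes with the respective covariances $\mathbb E[\varphi_B\varphi_{B'}]$.*

In particular, $\operatorname{Var}\mathcal G^{[s]}(B)\le P^{[s]}(B)(1-P^{[s]}(B))$. The sparse, noisy record thus yields an asymptotic variance no larger than that of the relative frequency among $n$ completely observed curves.

**Remark** (Choice of the bandwidths). Suitable bandwidths exist whenever both $r$-terms in $a_{n,m}$ are $o(n^{-1/2})$. The choices $b\asymp(\log p)^2/p$ and $h\asymp(\log p/p)^{1/(1+H)}$ do not involve the smoothness indices. They give $e=o(n^{-1/2})$ once $p$ exceeds the right side of (5) by a factor growing faster than $\log n$.

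### 3.4 Simultaneous confidence intervals and the two-sample problem

We use half-sampling, a form of the exchangeable bootstrap (Præstgaard and Wellner, 1993). Let $n,m$ be even. Compute $\widehat\Delta^*$, with unchanged bandwidths, from independent uniformly chosen halves of the two samples. Let $\hat q_{1-\tau}$ be the conditional $(1-\tau)$-quantile of $\|\widehat\Delta^*-\widehat\Delta\|_{\mathcal B}$ given the data.

**Corollary 4.** *Under the assumptions of Theorem 3, for $\tau\in(0,1)$,*
$$\mathbb P\big(|\widehat\Delta(B)-\Delta(B)|\le\hat q_{1-\tau}\text{ for all }B\in\mathcal B\big)\longrightarrow1-\tau .$$

The intervals cover the changes in frequency for all thresholds and time windows at once, so these may be chosen after seeing the data. Rejecting when $\|\widehat\Delta\|_{\mathcal B}>\hat q_{1-\tau}$ gives a consistent test of $P^{[s]}=P^{[d]}$ with asymptotic level $\tau$, although grids and error distributions differ.

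## 4 Conclusion and discussion

A design that is dense for the mean and the covariance can be sparse for the distribution. Discretization errors in the kernel are amplified by $p^H$, and observational errors create a further polynomial regime. A dense second sample offsets this as far as the change between the samples is smooth.

Our procedure takes $H$ and a lower bound $\kappa$ as known, and we have not studied its numerical performance. An application to consecutive days would also require an extension to functional time series.

## A Smoothness classes and further lower bounds

### A.1 Hölder classes

The class $\mathcal H(\alpha;M)$ consists of the functions on $[0,1]$ whose derivatives up to order $k=\lceil\alpha\rceil-1$ are bounded by $M$, and whose $k$-th derivative is $(\alpha-k)$-Hölder with constant $M$. The class $\mathcal H_\triangle(\gamma;M)$ consists of the symmetric kernels whose restriction to $\triangle=\{s\le t\}$ satisfies the analogous conditions for partial derivatives. No differentiability across the diagonal is required.

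### A.2 The daily maximum and the role of Gaussianity

The loss of $H$ derivatives is not caused by the size of $\mathcal B$. It occurs for a single exceedance probability.

**Proposition A.1.** *Let $H=1/2$, $\gamma=1$, $t_j^{[s]}=j/p$, and let $M$ and $p$ be sufficiently large. Even if $P^{[d]}$ is known and there are no errors, the minimax risk for $P^{[s]}\{x:\max_tx(t)\le0\}$ is at least $c\,p^{-(\gamma_\delta-1/2)}$ for every $n$.*

The proof is in Section S2.5.

**Remark A.2** (Non-Gaussian curves). Smoothness of $\delta$ and $D$ alone cannot yield a rate better than $p^{-1/2}$ for Brownian roughness. Let $X=\xi+W$, with $W$ a Brownian motion and $\xi$ independent standard normal. Choose $[s,s+2h]$ free of sparse design points, with $h\asymp1/p$.

In Lévy's construction on this interval, $X(s+h)-X(s)=\sqrt{h/2}\,(N+N')$. Here $N'$ is the coefficient of the tent function, and $N,N'$ are independent standard normal variables, independent of $X(s)$. Replacing $N'$ by a random sign changes neither the mean, nor the covariance, nor the law on the grid. However,
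$$\mathbb P\big(X(s)\le0,\ X(s+h)\le0\big)=\frac12-\Big(\frac{h}{4\pi(1+s)}\Big)^{1/2}\mathbb E(N+N')_++O(h),$$
and the expectation changes from $0.564\ldots$ to $0.583\ldots$. So two laws with $\delta=0$ and $D=0$ are indistinguishable, although their distance is at least of order $p^{-1/2}$.

## References

Asmussen, S., Glynn, P. and Pitman, J. (1995). Discretization error in simulation of one-dimensional reflecting Brownian motion. *Ann. Appl. Probab.* 5.

Berger, M., Hermann, P. and Holzmann, H. (2024). From dense to sparse design: Optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550.

Berger, M. and Holzmann, H. (2024). Optimal rates for estimating the covariance kernel from synchronously sampled functional data. arXiv:2407.13641.

Cai, T. T., Kim, D. and Pu, H. (2024). Transfer learning for functional mean estimation: Phase transition and adaptive algorithms. *Ann. Statist.* 52.

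Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist.* 39.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* 50.

Chernozhukov, V. and Koike, Y. (2026). Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations. arXiv:2612.24214.

Fang, X., Koike, Y., Liu, S.-H. and Zhao, Y.-K. (2023). High-dimensional central limit theorems by Stein's method in the degenerate case. arXiv:2305.17365.

Giessing, A. (2023). Gaussian and bootstrap approximations for suprema of empirical processes. arXiv:2309.01307.

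Hall, P. and Van Keilegom, I. (2007). Two-sample tests in functional data analysis starting from discrete data. *Statist. Sinica* 17.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23.

Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Mohammadi, N. and Panaretos, V. M. (2024). Functional data analysis with rough sample paths? *J. Nonparametr. Stat.* 36.

Pomann, G.-M., Staicu, A.-M. and Ghosh, S. (2016). A two-sample distribution-free test for functional data with application to a diffusion tensor imaging study of multiple sclerosis. *J. R. Stat. Soc. C* 65.

Præstgaard, J. and Wellner, J. A. (1993). Exchangeably weighted bootstraps of the general empirical process. *Ann. Probab.* 21.

Tsirelson, B. S. (1975). The density of the distribution of the maximum of a Gaussian process. *Theory Probab. Appl.* 20.

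Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Wilk, K. and Holzmann, H. (2026). Beyond average warming: Two-sample inference for dense-sparse functional data reveals changes in intraday temperature patterns. arXiv:2605.27335.

Wynne, G. and Duncan, A. B. (2022). A kernel two-sample test for functional data. *J. Mach. Learn. Res.* 23.

# Supplementary material

## S1 Properties of the weights

Let $h\ge C_1/p$ with $C_1$ large. Each block contains $\asymp ph$ design points. After rescaling the block to $[0,1]$, comparison with Riemann sums shows that the Gram matrix of the monomials up to degree $\zeta$ has eigenvalues $\asymp ph$. Hence:

**(W1)** $\pi_{a,t}$ is supported in $I_a$ and reproduces polynomials of degree $\zeta$. Its weights $w_{a,j}(t)$ are polynomials in $t$ of degree at most $\zeta$.

**(W2)** $|w_{a,j}(t)|+h|w_{a,j}'(t)|\lesssim1/(ph)$ for $t$ within $4h$ of $I_a$.

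Consequently $\mathcal S_b$ is uniformly bounded in the supremum norm, and $\mathcal S_bf\to f$ uniformly for continuous $f$ as $b\to0$. Taylor's formula gives $\|\mathcal S_bf-f\|_\infty\lesssim b^\alpha$ on $\mathcal H(\alpha;M)$.

We repeatedly use that, for measures $\nu,\nu'$ of total mass zero,
$$K(\nu,\nu')=-\tfrac12V_K(\nu,\nu').\tag{S.1}$$

## S2 Proofs

### S2.1 Proof of Theorem 1

Gaussian interpolation with a smooth maximum is standard; see Chatterjee (2005) and Chernozhukov et al. (2015). The new step is Lemma S1, which bounds the Hessian separately at every scale.

Let $k$ be the self-convolution of a smooth, even, nonnegative function supported in $[-1/2,1/2]$, normalized by $k(0)=1$. Put $\sigma_l=2^{-lH}$. Let $W_0,W_1,\dots$ be independent centered Gaussian processes with kernels $\sigma_l^2k(2^l(s-t))$. Put $U_l=W_0+\dots+W_l$ and $U_{-1}=0$.

Since $\hat k$ decays rapidly, $\sum_l2^{-(2H+1)l}\hat k(2^{-l}\omega)\lesssim(1+\omega^2)^{-H-1/2}$. Further, Cauchy–Schwarz in the Fourier domain gives
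$$f\otimes f\preceq C_fK_H\tag{S.2}$$
whenever $f$ extends to a function in the Sobolev space of order $H+1/2$ on $\mathbb R$. As $H<1$, this includes all continuous piecewise linear $f$, and in particular $f=1$. Therefore, for some $c_H>0$,
$$K_H(s,t)\succeq c_H\Big(1+\sum_{l\ge0}\sigma_l^2k(2^l(s-t))\Big).\tag{S.3}$$

Fix distinct points $t_1,\dots,t_N\in[0,1]$ and identify processes with their values there. Let $\mathcal F$ be the class of $g\in C^2(\mathbb R^N)$ with bounded second derivatives such that
$$\|\nabla g\|_1\le1,\qquad q^g_{ij}:=-\partial_i\partial_jg\ge0\quad(i\ne j),\qquad\sum_j\partial_i\partial_jg=0\quad\text{for all }i .$$
For $g\in\mathcal F$ and symmetric $K$,
$$\sum_{i,j}K(t_i,t_j)\,\partial_i\partial_jg=\frac12\sum_{i\ne j}V_K(t_i,t_j)\,q^g_{ij}.\tag{S.4}$$
In particular $g$ is convex. The class is closed under $g\mapsto\mathbb Eg(\cdot+R)$ for integrable random vectors $R$.

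**Lemma S1.** *For all $N$, $g\in\mathcal F$, $l\ge0$ and integrable $R$ independent of $U_l$,*
$$\sum_{|t_i-t_j|\ge2^{-l}}\mathbb E\,q^g_{ij}(U_l+R)\le C_H2^{lH}.$$

*Proof.* By the closure property it suffices to bound
$$A_l=\sigma_l\sup_{g\in\mathcal F}\sum_{|t_i-t_j|\ge2^{-l}}\mathbb E\,q^g_{ij}(U_l).$$
The function $f(v)=\mathbb Eg(U_{l-1}+vW_l)$ is convex and even. Increments of $W_l$ at lags of at least $2^{-l}$ have variance $2\sigma_l^2$. Gaussian integration by parts and (S.4) thus give
$$\sigma_l^2\sum_{|t_i-t_j|\ge2^{-l}}\mathbb E\,q^g_{ij}(U_l)\le f'(1)\le f(2)-f(0).\tag{S.5}$$
The right side is at most $2\mathbb E\|W_l\|_\infty\le C2^l\sigma_l$. Hence $A_l\le C2^l$.

To remove the dependence on $l$, we compare $W_l$ with a periodic process. Fix $j_0\ge1$ with $2^{1-j_0H}\le1/2$ and let $l\ge j_0$. Let $W'$ be an independent centered Gaussian process with kernel
$$\sigma_l^2\sum_{z\in\mathbb Z}k\big(2^l(s-t)-2^{j_0+1}z\big),$$
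which is positive semidefinite by Poisson summation. It is a rescaling of one fixed smooth periodic process, so $\mathbb E\|W'\|_\infty\le C_{j_0}\sigma_l$.

Put $F(\theta)=\mathbb Eg(U_{l-1}+2\sqrt\theta\,W_l+2\sqrt{1-\theta}\,W')$. Then $F(1)=f(2)$ and $F(0)\le f(0)+2C_{j_0}\sigma_l$. The increment variances of $W_l$ and $W'$ agree at lags up to $2^{j_0-l}$, and elsewhere the first exceeds the second by at most $2\sigma_l^2$. The argument of $g$ is $U_{l-j_0}$ plus an independent vector. By (S.4) and the closure property,
$$F'(\theta)\le2\sigma_l^2\,A_{l-j_0}/\sigma_{l-j_0}\le\tfrac12\sigma_lA_{l-j_0}.$$
With (S.5) we obtain $A_l\le2C_{j_0}+A_{l-j_0}/2$. Hence $\sup_lA_l\le C_H$. ∎

*Proof of Theorem 1.* A band constrains $Z$ to an intersection of closed subsets of the separable space $C[0,1]$, so countably many of the constraints suffice. By monotone limits we may assume finitely many constraints $\ell_i\le x_i\le u_i$, with finite bounds. By rescaling, assume $\kappa c_H=1$.

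Choose $L$ with $2^{-L}\le\min_{i\neq j}|t_i-t_j|$. By (S.3), the two vectors can be represented as
$$\mu+\xi\mathbf 1+U_L+R\qquad\text{and}\qquad\mu'+\xi\mathbf 1+U_L+R'.$$
Here $\xi,U_L,R,R'$ are independent centered Gaussian, $\xi$ is standard normal, and $\operatorname{Cov}R-\operatorname{Cov}R'=K:=\Gamma-\Gamma'$.

With $y_1=\max_i(x_i-u_i)$ and $y_2=\max_i(\ell_i-x_i)$,
$$\mathbb P(x+\xi\mathbf 1\in B)=\Phi\big((y_1+y_2)_+-y_1\big)-\Phi(y_2).$$
This is the uniform limit, as $\beta\to\infty$, of $\Psi=\Phi(g_3-g_1)-\Phi(g_2)$, where
$$g_1=\frac1\beta\log\sum_ie^{\beta(x_i-u_i)},\quad g_2=\frac1\beta\log\sum_ie^{\beta(\ell_i-x_i)},\quad g_3=\frac1\beta\log\big(1+e^{\beta(g_1+g_2)}\big).$$

The vectors $w=\nabla g_1$ and $w'=-\nabla g_2$ are probability vectors, and $\nabla g_3=\vartheta(w-w')$ with $\vartheta=(1+e^{-\beta(g_1+g_2)})^{-1}$. For $i\ne j$ we have $q_{ij}^{g_1}=\beta w_iw_j$, $q_{ij}^{g_2}=\beta w'_iw'_j$ and
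$$q^{g_3}_{ij}=\beta\vartheta^2(w_iw_j+w_i'w_j')+\beta\vartheta(1-\vartheta)(w_iw_j'+w_i'w_j)\ge0 .$$
The coordinates of each gradient have a constant sum. Thus $g_1$, $g_2$, $g_3/2$ and $g=(g_1+g_2+g_3)/4$ belong to $\mathcal F$. The chain rule and (S.4) yield
$$\Big|\sum_{i,j}K(t_i,t_j)\partial_i\partial_j\Psi\Big|\le10\|K\|_\infty+2\sum_{i\ne j}|V_K(t_i,t_j)|\,q^g_{ij}.$$

Interpolate along $\mu+U_L+\sqrt\theta R+\sqrt{1-\theta}R'$, group the pairs by $2^{-l}\le|t_i-t_j|<2^{1-l}$, and apply Lemma S1. This gives
$$\big|\mathbb E\Psi(\mu+U_L+R)-\mathbb E\Psi(\mu+U_L+R')\big|\lesssim\|K\|_\infty+\sum_{l\ge0}2^{lH}\omega_K(2^{1-l})\lesssim\|K\|_H .$$
Replacing $\mu$ by $\mu'$ costs at most $4\|\mu-\mu'\|_\infty$. No constant depends on $N$ or $\beta$, so letting $\beta\to\infty$ finishes the proof. ∎

### S2.2 Auxiliary results on the smoothers

**Lemma S2** (Smoothing operators). *For admissible $h$:*

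*(i) $\|\mathcal T_hK\|_H\lesssim\|K\|_H$ for all bounded symmetric $K$. If $K\in\mathbb K$, then $\|\mathcal T_hK-K\|_H\to0$ as $h\to0$.*

*(ii) $\|\mathcal T_hK-K\|_H\lesssim h^{\gamma-H}$ for $K\in\mathcal H_\triangle(\gamma;M)$.*

*(iii) The linear span of the kernels $f\otimes f$, with $f$ continuous and piecewise linear, is dense in $\mathbb K$. Moreover, $\mathbb K$ is separable.*

*Proof.* **Ad (i).** By (W2), $\|\mathcal T_hK\|_\infty\lesssim\|K\|_\infty$. The measures in (2) have mass zero and bounded total variation, and are supported in a common interval of length at most $t-s+4h$. Their derivatives in $t$ have mass zero and total variation $O(1/h)$. Lags of at most $h$ belong to the near case. Hence (S.1) gives
$$\omega_{\mathcal T_hK}(r)\lesssim\min(1,r/h)\,\omega_K(r+4h).\tag{S.6}$$
Since $H<1$, it follows that for $h\le\varepsilon\le\infty$,
$$\int_0^\varepsilon\frac{\omega_{\mathcal T_hK}(r)}{r^{1+H}}\mathrm dr\lesssim\frac{\omega_K(5h)}{h^H}+\int_h^\varepsilon\frac{\omega_K(5r)}{r^{1+H}}\mathrm dr\lesssim\int_0^{10\varepsilon}\frac{\omega_K(r)}{r^{1+H}}\mathrm dr .$$
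Taking $\varepsilon=\infty$ proves boundedness. For $h\le\varepsilon\le1$ we get
$$\|\mathcal T_hK-K\|_H\lesssim\int_0^{10\varepsilon}\frac{\omega_K(r)}{r^{1+H}}\mathrm dr+\varepsilon^{-H}\|\mathcal T_hK-K\|_\infty .$$
For continuous $K$, the last term tends to zero with $h$ by (W1) and (W2). Then let $\varepsilon\to0$.

**Ad (ii).** By symmetry, each term in $v_K$ and in the expansion of (2) has the form $K(\pi_{a,x},\pi_{a',y})$ with $a<a'$ and $x\le y$. All arguments lie in the convex set $\triangle$. By Taylor expansion at $(x,y)$, such a term equals $K(x,y)+O(h^\gamma)$. Thus $\|\mathcal T_hK-K\|_\infty\lesssim h^\gamma$, and lags $r\ge h$ contribute $O(h^{\gamma-H})$.

Now let $r=t-s\le h$. Subtract from $K$ its Taylor polynomial at $(s,s)$, extended symmetrically from $\triangle$, and call the remainder $R$. The polynomial is reproduced exactly, so
$$\widetilde V_K(s,t)-V_K(s,t)=U_R(s,t)-U_R(s,s)-V_R(s,t).$$
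On the four blocks $|R|\lesssim h^\gamma$, so the first difference is $O(h^{\gamma-1}r)$ by (W2). The last term is $O(r^\gamma)$. Integrating against $r^{-1-H}$ over $(0,h)$ gives $O(h^{\gamma-H})$.

**Ad (iii).** Bilinear interpolation on the grid of mesh $h$ also satisfies (S.6), by (S.1), and converges uniformly for continuous $K$. The argument for (i) shows that it converges in $\mathbb K$. Its range is finite-dimensional and lies in the stated span. ∎

Fix $\eta$ with $H<\eta<\min(2H,1)$. Then $V_\Gamma(s,t)\lesssim|s-t|^\eta$ for $\Gamma\in\mathcal H_\triangle(\gamma;M)$. Equip $\mathbb F=C[0,1]\times\mathbb K$ with the sum of the two norms. For one sample put
$$\widehat C_Z=n^{-1}\sum_iZ_i\otimes Z_i-\bar Z\otimes\bar Z,\qquad E_n=\sqrt n\,(\bar Z,\widehat C_Z-\Gamma).$$

**Lemma S3** (Stochastic terms). *Let $\Gamma\in\mathcal H_\triangle(\gamma;M)$ and $\log p\lesssim n$.*

*(i) $\mathbb E\|E_n\|\lesssim1$. The sequence $E_n$ is tight in $\mathbb F$, and $E_n=n^{-1/2}\sum_i(Z_i,Z_i\otimes Z_i-\Gamma)+o_{\mathbb P}(1)$.*

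*(ii) $\mathbb E\|\mathcal S_b\bar\epsilon\|_\infty\lesssim(\log(1/b)/(npb))^{1/2}$, and*
$$\mathbb E\|\mathcal T_h(\widehat C-\widehat C_Z)\|_H\lesssim\Big(\frac{\log(1/h)}n\Big)^{1/2}\Big(h^{\eta-H}+\frac1{p\,h^{1+H}}\Big).$$

*Proof.* **Ad (i).** The first component has the law of $Z$, and $\mathbb E\|Z\|_\infty\lesssim1$ by Kolmogorov's criterion. Let $G_n=n^{-1/2}\sum_i(Z_i\otimes Z_i-\Gamma)$. The Marcinkiewicz–Zygmund inequality gives, for $k\ge2$,
$$\|G_n(\nu,\nu')\|_{L^k}\le C_k\,\Gamma(\nu,\nu)^{1/2}\,\Gamma(\nu',\nu')^{1/2}.$$
By Kolmogorov's criterion, a Hölder norm of $G_n$ of some positive order has bounded expectation.

For $s,t,s',t'$ in an interval of length $2r$, the identity $G_n(\nu,\nu)-G_n(\nu',\nu')=G_n(\nu-\nu',\nu+\nu')$ gives
$$\|V_{G_n}(s,t)-V_{G_n}(s',t')\|_{L^k}\le C_k\,r^{\eta/2}\big(|s-s'|+|t-t'|\big)^{\eta/2}.$$
Rescale the interval and apply the criterion again, with $k$ large. Since $V_{G_n}$ vanishes on the diagonal, its supremum over this interval has $L^k$-norm $O(r^\eta)$. Covering by $O(1/r)$ such intervals yields $\mathbb E\,\omega_{G_n}(r)\le C_kr^{\eta-1/k}$ for $r\le1$.

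Thus $\mathbb E\|G_n\|_{H'}\lesssim1$ for any fixed $H'\in(H,\eta)$. Sets bounded both in a Hölder norm and in $\|\cdot\|_{H'}$ are relatively compact in $\mathbb K$, by Arzelà–Ascoli and splitting the integral at small $r$. So $G_n$ is tight. Finally, $\sqrt n\,\bar Z\otimes\bar Z$ has the law of $n^{-1/2}Z\otimes Z$, whose expected norm is $O(n^{-1/2})$ by the case $n=1$.

**Ad (ii).** The supremum of a polynomial of bounded degree over an interval or square is at most a constant times its maximum over a fixed finite grid, rescaled accordingly. The bound for $\mathcal S_b\bar\epsilon$ then follows from (W2) and the sub-Gaussian maximal inequality.

Put $N=\widehat C-\widehat C_Z$. The functions $v_N$ and $U_N$ are piecewise polynomials. In the near case we consider $U_N$ on the whole square over its four blocks. It suffices to control $O(h^{-2})$ values $N(\nu,\nu')$, in each of which $\nu$ and $\nu'$ have disjoint supports.

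Such a value is the sum of the empirical covariances of the pairs $(\nu Z,\nu'\epsilon)$, $(\nu\epsilon,\nu'Z)$ and $(\nu\epsilon,\nu'\epsilon)$. In each pair the two variables are independent and centered. The sub-Gaussian norm of $\nu\epsilon$ is $O((ph)^{-1/2})$. That of $\nu Z$ is $O(1)$ in general, and by (S.1) it is $O((r+h)^{\eta/2})$ for the measures in (2) at lag $r$.

Bernstein's inequality, a union bound and $\log(1/h)\lesssim n$ now give a random variable $\Lambda$ with $\mathbb E\Lambda\lesssim(\log(1/h)/n)^{1/2}$ such that
$$\|\mathcal T_hN\|_\infty\lesssim\frac{\Lambda}{\sqrt{ph}},\qquad\omega_{\mathcal T_hN}(r)\lesssim\Lambda\min\Big(1,\frac rh\Big)\Big(\frac{(r+h)^{\eta/2}}{\sqrt{ph}}+\frac1{ph}\Big).$$
The factor $r/h$ comes from Markov's inequality for derivatives of polynomials. Since $\eta<2H$, integration gives
$$\|\mathcal T_hN\|_H\lesssim\Lambda h^{-H}\Big(\frac{h^{\eta/2}}{\sqrt{ph}}+\frac1{ph}\Big)\lesssim\Lambda h^{-H}\Big(h^\eta+\frac1{ph}\Big).\qquad∎$$

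### S2.3 Proof of Theorem 2

*Upper bounds.* From (3),
$$
\begin{aligned}
\widetilde\Gamma^{[d]}-\Gamma^{[d]}&=\mathcal T^{[d]}(\widehat C^{[d]}_Z-\Gamma^{[d]})+\mathcal T^{[d]}(\widehat C^{[d]}-\widehat C_Z^{[d]})+(\mathcal T^{[d]}-I)\Gamma^{[d]},\\
\widetilde\Gamma^{[s]}-\Gamma^{[s]}&=\mathcal T^{[s]}(\widehat C^{[s]}_Z-\Gamma^{[s]})+\mathcal T^{[s]}(\widehat C^{[s]}-\widehat C_Z^{[s]})+(\mathcal T^{[s]}-I)D\\
&\quad+(I-\mathcal T^{[s]})(\widetilde\Gamma^{[d]}-\Gamma^{[d]}).
\end{aligned}\tag{S.7}
$$
The same identities hold for the means, with $\mathcal S$ and $\delta$ in place of $\mathcal T$ and $D$. By Lemmas S2 and S3, the expected norms of all four errors are $O(n^{-1/2}+e+e_d)$.

By (4), $\|\widehat\Gamma-\Gamma\|_H\le2\|\widetilde\Gamma-\Gamma\|_H+1/n$. Theorem 1 transfers the bound to the distributions. Now choose
$$b\asymp\max\Big\{\frac1p,\Big(\frac{\log(np)}{np}\Big)^{\frac1{2\alpha_\delta+1}}\Big\},\qquad h\asymp\max\Big\{\frac1p,\Big(\frac{\log(np)}{np^2}\Big)^{\frac1{2\gamma_\delta+2}}\Big\},$$
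and $b_d,h_d$ analogously. This proves (i).

For the upper bound in (iii), apply the first-step estimators in (3) to the sparse sample. Without errors, the terms in Lemma S3(ii) vanish, and we take the smallest admissible bandwidths.

*Hypotheses for the lower bounds.* Start from $\mu^{[d]}=0$, $\mu^{[s]}=M/2$ and $\Gamma^{[s]}=\Gamma^{[d]}=\kappa K_H$. Let $\psi$ be smooth and supported in $(0,1)$, with $\psi(1/3)=1$ and $\psi(2/3)=-1$. For $I=[x,x+h]$ put $\psi_I=\psi((\cdot-x)/h)$, $s_I=x+h/3$ and $t_I=x+2h/3$. We use two perturbations:

- add $\theta\psi_I$ to the mean, with $\theta=ch^{\alpha'}$;
- add $\theta\,\psi_I\otimes\psi_I$ to the kernel, with $\theta=ch^{\gamma'}$.

Each is applied either to the sparse sample alone, with $(\alpha',\gamma',n',p')=(\alpha_\delta,\gamma_\delta,n,p)$, or to both samples, with $(\alpha',\gamma',n',p')=(\alpha,\gamma,m,p_d)$. For small $c$, Assumption 2 is preserved.

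*Separation.* We show that, for small $h$, both $P^{[s]}(B_I)$ and $\Delta(B_I)$ change by at least the order $h^{\alpha'}$ for the first perturbation, and $h^{\gamma'-H}$ for the second. Here $B_I$ is a band involving only $s_I$ and $t_I$.

For the mean take $B_I=\{x(s_I)\le0\}$. The perturbed probabilities are $\Phi(-(M/2+\theta)/\sqrt\kappa)$ and $\Phi(-\theta/\sqrt\kappa)$. Their derivatives at $\theta=0$ are nonzero and different, which proves the claim.

For the kernel take $B_I=\{x(s_I)\le0,\,x(t_I)\le0\}$. Both variances become $\kappa+\theta$, and the correlation becomes $\varrho_\theta=(\kappa\varrho_0-\theta)/(\kappa+\theta)$. Here $1-\varrho_0\asymp h^{2H}$ and $\varrho_0-\varrho_\theta\asymp\theta\lesssim h^{2H}$. For standard normal $N_1,N_2$ with correlation $\varrho$, Plackett's identity states
$$\frac{\partial}{\partial\varrho}\,\mathbb P(N_1\le z,N_2\le z)=\frac{\exp(-z^2/(1+\varrho))}{2\pi\sqrt{1-\varrho^2}} .$$
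On $[\varrho_\theta,\varrho_0]$ the denominator is $\asymp h^H$. The numerator equals one for $P^{[d]}$, where $z=0$. It is bounded away from zero and one for $P^{[s]}$, where $z=-M/(2\sqrt{\kappa+\theta})$. The change of correlation therefore moves both targets by $\asymp\theta h^{-H}$, while the change of $z$ contributes only $O(\theta)$.

Perturbations on intervals disjoint from $I$ do not affect $B_I$. Hypotheses on disjoint intervals are thus pairwise separated by the same orders.

*Discretization terms.* Choose $I$ of length $h\asymp1/p'$ containing no design point of a perturbed sample. This is possible since $p\le p_d$. The distribution of the data is unchanged, which gives the lower bounds $(p')^{-\alpha'}$ and $(p')^{-(\gamma'-H)}$.

*Error terms.* For the two perturbations take, respectively,
$$h=\Big(\frac{\log(n'p')}{n'p'}\Big)^{1/(2\alpha'+1)}\qquad\text{and}\qquad h=\Big(\frac{\log(n'p')}{n'p'^2}\Big)^{1/(2\gamma'+2)} .$$
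We may assume $h\ge1/p'$, since otherwise the discretization term dominates. Use $J=\lfloor1/h\rfloor$ disjoint intervals.

Let $\Sigma\succeq\sigma_0^2\,\mathrm{Id}$ be the unperturbed covariance matrix of one observed curve. In each perturbed sample, $y=\psi_I^\top\Sigma^{-1}\psi_I\lesssim p'h$. The Kullback–Leibler divergence per curve is $\theta^2y/2$ for the mean. For the kernel it is
$$\tfrac12\big(\theta y-\log(1+\theta y)\big)\le\tfrac14\theta^2y^2 .$$
In both cases the total divergence is at most $Cc^2\log(n'p')$, which is at most $(\log J)/10$ for small $c$.

Theorem 2.5 in Tsybakov (2009) applies to $J+1\ge3$ hypotheses that are pairwise $2\varepsilon$-separated and whose divergences from the base hypothesis are at most $(\log J)/10$. It bounds the minimax risk below by a constant times $\varepsilon$. This yields both logarithmic terms.

*Parametric term.* Add the constant $cn^{-1/2}$ to $\mu^{[s]}$. Both targets change by the order $n^{-1/2}$. By (S.2), $\mathbf 1^\top\Sigma^{-1}\mathbf 1\lesssim1$, with or without errors. The total divergence is $O(c^2)$, and Le Cam's two-point argument applies.

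This proves (ii). For (iii), perturb both samples, take $(\alpha',\gamma',n',p')=(\alpha,\gamma,n,p)$, and use only the sparse data. The discretization and parametric bounds do not require errors. ∎

### S2.4 Proofs of Theorem 3 and Corollary 4

*Expansion of mean and kernel.* We adapt the operator argument of Wilk and Holzmann (2026) to $\mathbb F$. All bandwidths tend to zero. The pairs $(\mathcal S,\mathcal T)$ are uniformly bounded and converge pointwise to the identity on $\mathbb F$, hence uniformly on compact sets. By (S.7) and Lemma S3,
$$
\begin{aligned}
\sqrt n\big(\hat\mu^{[d]}-\mu^{[d]},\widetilde\Gamma^{[d]}-\Gamma^{[d]}\big)&=\sqrt{n/m}\,E_m^{[d]}+o_{\mathbb P}(1),\\
\sqrt n\big(\hat\mu^{[s]}-\mu^{[s]},\widetilde\Gamma^{[s]}-\Gamma^{[s]}\big)&=E_n^{[s]}+o_{\mathbb P}(1).
\end{aligned}\tag{S.8}
$$
In the second line the dense-sample error disappears, because $I-\mathcal S^{[s]}$ and $I-\mathcal T^{[s]}$ act on a tight sequence plus $o_{\mathbb P}(1)$.

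*Differentiability.* Consider either sample and drop the superscript. Call $x\in\mathbb F$ *elementary* if
$$x=\Big(\sum_{j\le N}a_jf_j,\ \sum_{j,k\le N}A_{jk}\,f_j\otimes f_k\Big),$$
where $A$ is symmetric and the $f_j$ are orthonormal in the reproducing kernel Hilbert space of $\Gamma$. Such kernels lie in $\mathbb K$, since $V_{f\otimes f}\le\|f\|^2V_\Gamma$. Elementary directions form a linear space, which is dense in $\mathbb F$ by (S.2) and Lemma S2(iii).

Write $Z=\sum_{j\le N}\xi_jf_j+R$, with $\xi$ standard normal and independent of $R$. Passing from $(\mu,\Gamma)$ to $(\mu,\Gamma)+vx$ replaces the law of $\xi$ by $\mathcal N(va,\mathrm{Id}+vA)$. For small $|v|$ the kernel stays in $\mathcal C$, and the density of this law is $L^1$-differentiable at $v=0$. The band probabilities are therefore differentiable, uniformly in $B$, with derivative
$$L(x)(B)=\mathbb E\Big[\mathbf 1_B(X)\Big(a^\top\xi+\tfrac12(\xi^\top A\xi-\operatorname{tr}A)\Big)\Big].\tag{S.9}$$
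The map $L$ is linear, and $\|L(x)\|_{\mathcal B}\lesssim\|x\|$ by Theorem 1. It extends to a bounded linear map $\mathbb F\to\ell^\infty(\mathcal B)$.

Let $E$ denote the leading term in the relevant line of (S.8), and fix $\varepsilon>0$. By tightness there is a finite set of elementary directions such that, with probability at least $1-\varepsilon$ for large $n$, one of them, $x$, is within $\varepsilon$ of $E$ and the remainder in (S.8) is at most $\varepsilon$.

On this event $(\mu,\Gamma)+x/\sqrt n$ has its kernel in $\mathcal C$ and is within $2\varepsilon/\sqrt n$ of $(\hat\mu,\widetilde\Gamma)$. By (4), it is within $4\varepsilon/\sqrt n+1/n$ of $(\hat\mu,\widehat\Gamma)$. Theorem 1 and (S.9) give
$$\|\sqrt n(\widehat P-P)-L(E)\|_{\mathcal B}\le C\varepsilon+o(1).$$
This proves (7) with $\varphi_B(Z)=L(Z,Z\otimes Z-\Gamma)(B)$. Tightness of $L(E)$ and the multivariate central limit theorem give the weak limits.

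To identify $\varphi_B$, take a complete orthonormal system $(f_j)$. The conditional expectation of $(Z,Z\otimes Z-\Gamma)$ given $\xi_1,\dots,\xi_N$ is elementary, with $a=\xi$ and $A=\xi\xi^\top-\mathrm{Id}$. By (S.9), its image under $L$ is the projection of $\mathbf 1_B(X)$ onto the Hermite polynomials of degrees one and two in $\xi_1,\dots,\xi_N$. Letting $N\to\infty$ completes the proof of Theorem 3. ∎

*Proof of Corollary 4.* The halves are chosen independently of the data, so (7) applies to them as well. Subtracting the two expansions gives
$$\sqrt n(\widehat\Delta^*-\widehat\Delta)=\frac1{\sqrt n}\sum_{i=1}^n\chi_i\varphi^{[s]}(Z_i^{[s]})-\frac{\sqrt n}m\sum_{k=1}^m\chi_k'\varphi^{[d]}(Z_k^{[d]})+o_{\mathbb P}(1),$$
with independent balanced sign vectors $\chi,\chi'$. Each sum is a difference of two sums over half-samples, and hence tight.

Take two independent draws of the halves. The empirical correlations between their sign vectors tend to zero in probability. By the Lindeberg theorem conditionally on the signs, the two resampled processes converge jointly to independent copies of $\mathcal G=\mathcal G^{[s]}-\sqrt\lambda\,\mathcal G^{[d]}$.

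The norm of a nonzero centered Gaussian element of a separable Banach space has a distribution function $F$ that is continuous, and strictly increasing on $(0,\infty)$ (Tsirelson, 1975). This applies to $\mathcal G$, which has positive variance at $B=\{x(0)\le\mu^{[s]}(0)\}$.

Let $F_n^*$ be the conditional distribution function of $\sqrt n\|\widehat\Delta^*-\widehat\Delta\|_{\mathcal B}$. As in Hoeffding (1952), the joint convergence gives $\mathbb EF_n^*(y)\to F(y)$ and $\mathbb EF_n^*(y)^2\to F(y)^2$. Thus $F_n^*(y)\to F(y)$ and $\sqrt n\,\hat q_{1-\tau}\to F^{-1}(1-\tau)$ in probability. Theorem 3 and Slutsky's lemma give the result. ∎

### S2.5 Proof of Proposition A.1

The kernels $1+\min(s,t)$ and $K_{1/2}$ have the same reproducing kernel Hilbert space, with equivalent norms. So a multiple of the first dominates $\kappa K_{1/2}$. The event in question is scale invariant, and we suppress this multiple.

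Let $W$ be a Brownian motion and let $\xi,\xi_0,\dots,\xi_{p-1}$ be independent standard normal, independent of $W$. With $\psi$ from Section S2.3 put
$$X_\theta(t)=\xi+W(t)+\sqrt\theta\sum_{j=0}^{p-1}\xi_j\psi(pt-j),\qquad F(\theta)=\mathbb P(\max X_\theta\le0).$$
All these processes agree on the grid. We have $F(\theta)=\mathbb E\Phi(-\mathsf M_\theta)$, where $\mathsf M_\theta=\max(X_\theta-\xi)$.

Let $\mathsf M'$ and $\mathsf M''$ be the maxima of $W$ over the points $j/p$ and $(j+1/3)/p$, respectively, for $0\le j<p$. Let $j^*$ attain the second. Then
$$\mathsf M_\theta\ge\min(\mathsf M',\mathsf M'')+\sqrt\theta\,(\xi_{j^*})_+,$$
and $\xi_{j^*}$ is standard normal and independent of $W$.

The Kac–Spitzer identity $\mathbb E\max_{0\le k\le N}S_k=\sum_{k=1}^N\mathbb E(S_k)_+/k$ for random walks gives
$$\mathbb E\mathsf M'=\mathbb E\mathsf M''=\sum_{k=1}^{p-1}(2\pi kp)^{-1/2}\ge\sqrt{2/\pi}-Cp^{-1/2}=\mathbb E\mathsf M_0-Cp^{-1/2}.$$
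As $\mathsf M',\mathsf M''\le\mathsf M_0$ and $\Phi$ is Lipschitz, for $\theta\le1$ we obtain
$$F(\theta)\le\mathbb E\Phi\big(-\mathsf M_0-\sqrt\theta(\xi_{j^*})_+\big)+Cp^{-1/2}\le F(0)-c\sqrt\theta+Cp^{-1/2}.$$
Hence $F(0)-F(A/p)\ge p^{-1/2}$ for a large constant $A$ and all $p\ge A$. For $\theta\le A/p$ the kernels of $X_\theta$ are uniformly Lipschitz, and so lie in $\mathcal H_\triangle(1;M)$ for large $M$.

Divide $[0,A/p]$ into $O(p^{\gamma_\delta-1})$ intervals of length at most $cp^{-\gamma_\delta}$. On one of them, $[\theta,\theta']$, the function $F$ changes by at least $c'p^{-(\gamma_\delta-1/2)}$. The kernels of $X_\theta$ and $X_{\theta'}$ differ by an element of $\mathcal H_\triangle(\gamma_\delta;M)$.

Take $P^{[d]}$ to be the law of $X_\theta$, and $P^{[s]}$ that of $X_\theta$ or of $X_{\theta'}$. Both choices satisfy Assumption 2 and generate the same distribution of the data. ∎
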